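# A Short Proof of the Local Oracle Theorem, and of a Corrected Global Theorem, for Penalized Structural Equation Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen, and Weng (Psychometrika 82:329–354, 2017) stated a local and a global oracle theorem for penalized likelihood (PL) estimation of structural equation models. This article reduces both to one Taylor inequality. The local theorem is proved as stated: under the original conditions, at an interior quasi-true parameter, for penalty levels with $\gamma\to0$ and $\sqrt N\gamma\to\infty$. Neither normality, correct specification, nor identification of the full model is required. Two examples show that the global theorem is false under its printed conditions. It is proved after adding two requirements, a well-separated population maximum and a lower bound on the penalty, neither of which can be dropped. For SCAD or MCP on a compact parameter space, both follow from the original conditions.

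**Key words:** structural equation modeling, penalized likelihood, oracle property, SCAD, MCP.

## 1. Introduction

Structural equation modeling (SEM) describes the means and covariances of observed variables through relations among latent variables. Substantive theory rarely settles which of these relations are absent. Huang, Chen, and Weng (2017; hereafter HCW) therefore proposed penalizing the doubtful parameters, for example with SCAD (Fan & Li, 2001) or MCP (Zhang, 2010). The main justification of their method is the oracle property: in large samples, the estimator finds the true zeros and has the limiting distribution it would have if they were known. HCW state this property for a strict local maximizer of the PL criterion and for the global maximizer.

Several proofs of oracle properties are available. Fan and Li (2001) proceed in three stages. They construct a root-$N$ consistent local maximizer, show that it is sparse, and expand its score equations. Fan and Lv (2011) establish sufficient conditions for a strict local maximum and then verify them at a constructed solution. Kim, Choi, and Oh (2008) and Kwon and Kim (2012) begin with the oracle estimator and show that it is a local optimum. Kwon and Kim also show that it is global when the log-likelihood is strictly concave, which is generally not so in SEM. For least squares in fixed dimension, Yüzbaşı (2026) localizes the global optimum and compares its objective value with that of the oracle estimator.

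The present proof also begins with the oracle estimator, and it shortens the remaining work in two ways. First, a ridge term on the true zeros, used only inside the proof, makes the log-likelihood locally strongly concave even in an unidentified model. One Taylor inequality then serves both theorems and reduces each to the sign of a function of one variable. Second, the log-likelihood is affine in the sample moments. Its supremum over distant parameters is therefore convex, and hence continuous, in those moments. This replaces the uniform law of large numbers.

The individual tools are classical. Treating an estimator as a smooth function of sample moments is standard in covariance structure analysis (Shapiro, 1983). Adding a quadratic term to extend definiteness beyond a subspace is the device of Finsler's lemma (see Debreu, 1952). The scalar bound used for the global theorem is a version of the threshold level of Zhang and Zhang (2012). Separation conditions are familiar from consistency proofs (Shapiro, 1984; van der Vaart, 1998, Theorem 5.7). HCW's own proofs are in an online supplement whose arguments I have not been able to examine. Comparisons below refer to the other works just described, and the counterexamples concern HCW's statement as printed.

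Section 2 fixes the notation, and Sect. 3 states the results. Section 4 shows why the global theorem needs correction, and Sect. 5 concludes. The oracle theorems are proved in Appendix A and a corollary in Appendix B.

## 2. The PL Criterion for SEM

A $P$-dimensional observed vector $Y$ and a latent vector $\eta$ are modeled by

$$Y=\nu+\Lambda\eta+\epsilon,\qquad \eta=\alpha+\mathrm B\eta+\zeta .$$

The errors $\epsilon$ and $\zeta$ are centered and mutually uncorrelated, with positive definite covariance matrices $\Psi$ and $\Phi$, and $I-\mathrm B$ is invertible. The unknown entries of these arrays form $\theta\in\Theta\subset\Re^Q$. The implied moments are

$$\mu(\theta)=\nu+\Lambda(I-\mathrm B)^{-1}\alpha,\qquad 
\Sigma(\theta)=\Lambda(I-\mathrm B)^{-1}\Phi(I-\mathrm B)^{-\mathrm T}\Lambda^{\mathrm T}+\Psi .$$

Both are rational, and hence smooth, functions of $\theta$. Put

$$\log\varphi_\theta(y)=-\tfrac12\log|\Sigma(\theta)|-\tfrac12(y-\mu(\theta))^{\mathrm T}\Sigma(\theta)^{-1}(y-\mu(\theta)).$$

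For a sample $Y_1,\dots,Y_N$, the PL criterion is

$$\mathcal U(\theta,\gamma)=\mathcal L(\theta)-\mathcal R(\theta,\gamma),\qquad
\mathcal L(\theta)=\frac1N\sum_{n=1}^N\log\varphi_\theta(Y_n),\qquad
\mathcal R(\theta,\gamma)=\sum_{q=1}^Qc_q\,\rho(|\theta_q|,\gamma).$$

Here $c_q\in\{0,1\}$ marks the penalized parameters. The penalty $\rho$ is continuous in its first argument $t\ge0$, with $\rho(0,\gamma)=0$, and $\rho'$ denotes its derivative in $t$.

SCAD has $\rho'=\min\{\gamma,(\delta\gamma-t)_+/(\delta-1)\}$ with $\delta>2$. MCP has $\rho'=(\gamma-t/\delta)_+$ with $\delta>1$. Both satisfy

$$\rho(t,\gamma)\ge\gamma t/2\qquad(0\le t\le\gamma).\tag{1}$$

## 3. Asymptotic Properties of the PL Estimator

An index set used as a subscript selects a subvector or a principal submatrix. The gradient $\nabla$ is taken in $\theta$, and $\mathcal F(\theta)=\mathbb E\{-\nabla^2\mathcal L(\theta)\}$. The following are HCW's conditions.

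**Condition A.** The $Y_n$ are independent and identically distributed, with positive definite covariance matrix and finite moments of some order above four.

**Condition B.** The third partial derivatives of $\mu(\theta)$ and $\Sigma(\theta)$ exist on $\Theta$.

**Condition C.** There is a point $\theta^*\in\Theta$, with support $\mathcal A^*=\{q:\theta_q^*\ne0\}$, such that (1) $\theta^*$ maximizes $\mathbb E\mathcal L$ on $\Theta$; (2) any other maximizer has more nonzero coordinates; (3) $\theta^*$ is the only maximizer among parameters that vanish off $\mathcal A^*$; (4) for such parameters near $\theta^*$, the matrix $\mathcal F_{\mathcal A^*}(\theta)$ is uniformly positive definite.

**Condition D.** Near $\theta^*$, the third partial derivatives of $\log\varphi_\theta(Y)$ are dominated by integrable functions.

**Condition E.** (1) $c_q=1$ for $q\notin\mathcal A^*$; (2) $\rho$ is nondecreasing and concave in $t$; (3) $\rho'$ is continuous in $t$ and $\gamma$; (4) $\rho'(0+,\gamma)=\gamma$; (5) $\rho'(t,\gamma)=0$ for $t>\delta\gamma$, where $\delta$ is a constant.

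**Condition F.** $\theta^*$ is the only maximizer of $\mathbb E\mathcal L$ on $\Theta$, and $\mathcal F(\theta)$ is uniformly positive definite near $\theta^*$.

As usual, $\theta^*$ is understood to be interior to $\Theta$; on the boundary, even a constrained normal mean has no normal limit. Write $\mathcal F^*=\mathcal F(\theta^*)$ and $\mathcal H^*=\mathbb E\{\nabla\log\varphi_{\theta^*}(Y)\,\nabla\log\varphi_{\theta^*}(Y)^{\mathrm T}\}$.

**Theorem 1.** (Local oracle property) *Assume Conditions A–E, and let $\gamma=\gamma_N$ satisfy $\gamma\to0$ and $\sqrt N\gamma\to\infty$. There is a sequence $\hat\theta$ that, with probability tending to one, is a strict local maximizer of $\mathcal U(\cdot,\gamma)$, and for which*

(a) $\mathbb P(\{q:\hat\theta_q\neq0\}=\mathcal A^*)\to1$;

(b) $\sqrt N(\hat\theta_{\mathcal A^*}-\theta^*_{\mathcal A^*})\longrightarrow_{\mathcal D}\mathcal N\big(0,\ \mathcal F_{\mathcal A^*}^{*\,-1}\mathcal H^*_{\mathcal A^*}\mathcal F_{\mathcal A^*}^{*\,-1}\big)$.

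This is HCW's Theorem 1. The proof uses only finite fourth moments, Conditions C(1) and C(4), and Conditions E(1), E(4), and E(5).

HCW's Theorem 2 asserts the same conclusions for a unique global maximizer under Conditions A–F. Section 4 shows that this assertion is false in general. The following addition repairs it.

**Condition G.** (1) For every $r>0$,
$$\sup\{\mathbb E\mathcal L(\theta):\theta\in\Theta,\ \|\theta-\theta^*\|\ge r\}<\mathbb E\mathcal L(\theta^*);$$
(2) $N\rho(N^{-1/2},\gamma_N)\to\infty$.

**Theorem 2.** (Global oracle property) *Assume Conditions A–G, with $\gamma\to0$ and $\sqrt N\gamma\to\infty$. With probability tending to one, the sequence $\hat\theta$ constructed for Theorem 1 is the unique global maximizer of $\mathcal U(\cdot,\gamma)$ on $\Theta$. The global maximizer therefore satisfies* (a) *and* (b).

If $\Theta$ is compact, G(1) follows from Condition F and continuity. For SCAD and MCP, Eq. (1) gives $N\rho(N^{-1/2},\gamma)\ge\sqrt N\gamma/2$ for large $N$, so G(2) is automatic. For these penalties on a compact parameter space, Theorem 2 is thus exactly HCW's statement. No relation between $\delta$ and the curvature of the likelihood is needed.

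The same argument covers selection of the penalty level. Up to an additive constant, the information criterion of a fit $\theta$ is $-2\mathcal L(\theta)+a_N\|\theta\|_0/N$. Here $\|\theta\|_0$ counts nonzero coordinates, and $a_N$ is $2$ for AIC and $\log N$ for BIC.

**Corollary 1.** *Under the assumptions of Theorem 2, consider a finite set of candidate fits in $\Theta$ that includes the global maximizer at level $\gamma_N$. With probability tending to one, the support selected by AIC contains $\mathcal A^*$, and the support selected by BIC equals $\mathcal A^*$.*

## 4. Two Illustrations of Condition G

### 4.1. Illustration 1: A Maximum That Is Not Well Separated

Consider the nonrecursive model

$$Y=\nu+\eta_1+\epsilon,\qquad \eta_1=1+\beta\eta_2+\zeta_1,\qquad \eta_2=\eta_1+\zeta_2,$$

with $\Psi=1$ and $\Phi=\operatorname{diag}(3,1)$. Let $\theta=(\nu,\beta)$ range over all values with $\beta\ne1$, and penalize only $\nu$, by SCAD or MCP. The implied moments are

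$$\mu(\theta)=\nu+\frac1{1-\beta},\qquad \Sigma(\theta)=2+\frac{2(1+\beta)}{(1-\beta)^2}.$$

Let $Y\sim\mathcal N(0,2)$. The only solution of $(\mu,\Sigma)=(0,2)$ is $\theta^*=(-1/2,-1)$. The Jacobian of $(\mu,\Sigma)$ there has determinant $1/2$, so $\mathcal F^*$ is positive definite. Conditions A–F and G(2) hold.

However, the moments at $(0,\beta)$ also tend to $(0,2)$ as $\beta\to-\infty$, and these points incur no penalty. Hence $\sup_\Theta\mathcal U\ge\mathcal L(\theta^*)$. Let $\bar Y$ and $S$ be the sample mean and variance, with divisor $N$. Maximizing over all means and variances gives

$$\sup_\Theta\mathcal L-\mathcal L(\theta^*)\le\tfrac12\{S/2-1-\log(S/2)+\bar Y^2/2\}=O_p(N^{-1}).$$

By Eq. (1), every point with $|\nu|\ge1/4$ incurs a penalty of at least $\gamma^2/2$ for large $N$, and $N\gamma^2\to\infty$. With probability tending to one, all such points therefore have $\mathcal U<\mathcal L(\theta^*)$, and none is a global maximizer. Since $\nu^*=-1/2$, no sequence of global maximizers satisfies (b).

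### 4.2. Illustration 2: A Penalty That Flattens Too Early

Take $\mu(\theta)=\theta\in\Re^2$ and $\Sigma(\theta)=I_2$, obtained by fixing $\Lambda=0$ and $\Psi=I_2$. Let $Y\sim\mathcal N((1,0)^{\mathrm T},I_2)$, and penalize only $\theta_2$, with any penalty satisfying Condition E. Conditions A–F and G(1) hold.

Suppose that G(2) fails. Then $N\rho(N^{-1/2},\gamma)\le K$ along a subsequence, for some $K\ge1$. By concavity, $\rho(t,\gamma)\le Kt/\sqrt N$ for $t\ge N^{-1/2}$. Let $(\bar Y_1,\bar Y_2)$ be the sample mean. The event $\sqrt N|\bar Y_2|>2K$ has a fixed positive probability, and on it

$$\mathcal U((\bar Y_1,\bar Y_2),\gamma)-\mathcal U((\bar Y_1,0),\gamma)=\bar Y_2^2/2-\rho(|\bar Y_2|,\gamma)>0 .$$

Because $(\bar Y_1,0)$ is the best point with $\theta_2=0$, conclusion (a) fails for global maximizers. In this model G(2) is thus necessary as well as sufficient.

Condition E does allow such a failure. The penalty with $\rho'(t,\gamma)=\gamma\{1-t/\min(\gamma,\gamma^3)\}_+$ satisfies Condition E with $\delta=1$ and is at most $\gamma^4/2$. It violates G(2) at $\gamma=N^{-1/3}$, although $\gamma\to0$ and $\sqrt N\gamma\to\infty$.

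## 5. Conclusion and Future Direction

HCW's local theorem, and their global theorem with Condition G added, follow from the single inequality (5) below. Compared with the route of Fan and Li (2001), the proof needs no separate rate theorem, sparsity lemma, or third-order remainder bound. Compared with the route through optimality conditions, it needs no separate criterion for strict local maxima and no second expansion for the global result. Randomness enters only through the sample moments.

The results have limits. The dimension and the data distribution are fixed, and nothing is claimed about which maximizer an algorithm finds. HCW's chi-square limit and their statement that AIC can overfit are separate results and are not reproved here. Finally, Illustration 1 shows that identification does not imply G(1). Criteria for G(1) that could be read from a path diagram would be useful.

## Appendix A: Proofs of Theorems 1 and 2

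Write $\mathcal A=\mathcal A^*$, and suppress $\gamma$ in $\mathcal U$, $\mathcal R$, and $\rho$. For a pair $T=(m,V)$ consisting of a vector and a symmetric matrix, define

$$\ell(\theta,T)=-\tfrac12\log|\Sigma|-\tfrac12\operatorname{tr}\{\Sigma^{-1}(V-m\mu^{\mathrm T}-\mu m^{\mathrm T}+\mu\mu^{\mathrm T})\},$$

where $\mu=\mu(\theta)$ and $\Sigma=\Sigma(\theta)$. This function is smooth, and it is affine in $T$. With $T_N=N^{-1}\sum_n(Y_n,Y_nY_n^{\mathrm T})$ and $T^*=\mathbb ET_N$, we have

$$\mathcal L=\ell(\cdot,T_N),\qquad \mathbb E\mathcal L=\ell(\cdot,T^*),\qquad \mathcal F^*=-\nabla^2\ell(\theta^*,T^*).$$

Finite fourth moments give $T_N-T^*=O_p(N^{-1/2})$. Since $\theta^*$ is an interior maximizer, $\nabla\ell(\theta^*,T^*)=0$ and $\mathcal F^*$ is positive semidefinite.

**Step 1: The estimator.** By C(4), $\mathcal F^*_{\mathcal A}$ is invertible. The implicit function theorem gives a smooth map $\tilde\theta(T)$ near $T^*$, vanishing off $\mathcal A$, with $\tilde\theta(T^*)=\theta^*$ and $\nabla_{\mathcal A}\ell(\tilde\theta(T),T)=0$. Differentiating this identity, and using that $\nabla\ell(\theta^*,\cdot)$ is affine and zero at $T^*$, yields

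$$\tilde\theta_{\mathcal A}(T)-\theta^*_{\mathcal A}=\mathcal F_{\mathcal A}^{*\,-1}\nabla_{\mathcal A}\ell(\theta^*,T)+o(\|T-T^*\|).\tag{2}$$

Set $\hat\theta=\tilde\theta(T_N)$ when this is defined, and $\hat\theta=\theta^*$ otherwise. The vector $\nabla_{\mathcal A}\ell(\theta^*,T_N)$ averages independent copies of a centered score with covariance $\mathcal H^*_{\mathcal A}$. Hence Eq. (2) and the central limit theorem give (b). Since $\hat\theta$ is consistent and vanishes off $\mathcal A$, (a) follows. The smooth map $T\mapsto\nabla\ell(\tilde\theta(T),T)$ vanishes at $T^*$, so

$$e_N:=\|\nabla\mathcal L(\hat\theta)\|=O_p(N^{-1/2}).\tag{3}$$

It remains to show that $\hat\theta$ maximizes $\mathcal U$.

**Step 2: The inequality.** Take $k=1$ for Theorem 1 and $k=0$ for Theorem 2. The function

$$f(\theta,T)=\ell(\theta,T)-k\sum_{q\notin\mathcal A}\theta_q^2$$

has a negative definite Hessian in $\theta$ at $(\theta^*,T^*)$. For $k=0$ this is Condition F. For $k=1$, both terms of $u^{\mathrm T}\mathcal F^*u+2\sum_{q\notin\mathcal A}u_q^2$ are nonnegative. If both vanish, then $u$ is supported on $\mathcal A$, and C(4) forces $u=0$.

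By continuity, there are $\kappa\in(0,1]$ and a closed ball $\Omega\subset\operatorname{int}\Theta$, centered at $\theta^*$, such that $\nabla^2f\preceq-2\kappa I$ on $\Omega$ for all $T$ near $T^*$. Choose $\Omega$ so small that no coordinate in $\mathcal A$ vanishes on it. With probability tending to one, $T_N$ is near $T^*$ and $\hat\theta$ is interior to $\Omega$. Work on this event.

The ridge term and its gradient vanish at $\hat\theta$, and $\nabla_{\mathcal A}\mathcal L(\hat\theta)=0$. Taylor's theorem for $f(\cdot,T_N)$ therefore gives, for all $\theta\in\Omega$,

$$\mathcal L(\hat\theta)-\mathcal L(\theta)\ge\kappa\|\theta-\hat\theta\|^2-\sum_{q\notin\mathcal A}\big(e_N|\theta_q|+k\theta_q^2\big).\tag{4}$$

For large $N$, the coordinates in $\mathcal A$ exceed $\delta\gamma$ in absolute value throughout $\Omega$. By E(1) and E(5), $\mathcal R(\theta)-\mathcal R(\hat\theta)=\sum_{q\notin\mathcal A}\rho(|\theta_q|)$. Adding this to Eq. (4) gives

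$$\mathcal U(\hat\theta)-\mathcal U(\theta)\ge\kappa\|\theta_{\mathcal A}-\hat\theta_{\mathcal A}\|^2+\sum_{q\notin\mathcal A}h(|\theta_q|),\qquad h(t)=\rho(t)-e_Nt+(\kappa-k)t^2.\tag{5}$$

**Step 3: Proof of Theorem 1.** By E(4), $h(t)/t\to\gamma-e_N$ as $t\downarrow0$. By Eq. (3) and $\sqrt N\gamma\to\infty$, this limit is positive with probability tending to one. Then $h(0)=0$ and $h(t)>0$ for all small $t>0$. The right side of Eq. (5) is thus positive for every $\theta\ne\hat\theta$ sufficiently near $\hat\theta$. ∎

**Step 4: Proof of Theorem 2.** Now $k=0$.

*Inside $\Omega$.* Put $s=\rho(N^{-1/2})^{1/2}$. By G(2), $\sqrt Ns\to\infty$, so eventually $\rho(s)\ge\rho(N^{-1/2})=s^2$. Concavity gives $\rho(t)\ge st$ for $t\le s$, while $\kappa t^2\ge\kappa st$ for $t\ge s$. Hence $h(t)\ge(\kappa s-e_N)t$ for all $t\ge0$. By Eq. (3), $\kappa s>e_N$ with probability tending to one. Equation (5) then makes $\hat\theta$ the unique maximizer of $\mathcal U$ on $\Omega$.

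*Outside $\Omega$.* The function $g(T)=\sup_{\theta\in\Theta\setminus\Omega}\ell(\theta,T)$ is a supremum of affine functions and hence convex. Near $T^*$, the matrix $S=V-mm^{\mathrm T}$ is positive definite. Applying $x-\log x\ge1$ to the eigenvalues of $\Sigma^{-1}S$ gives $\ell(\theta,T)\le-\frac12(\log|S|+P)$, so $g$ is finite near $T^*$. A convex function that is finite on an open ball is continuous there (Rockafellar, 1970, Theorem 10.1). By G(1),

$$\sup_{\Theta\setminus\Omega}\mathcal U\le g(T_N)\longrightarrow_p g(T^*)<\ell(\theta^*,T^*).\tag{6}$$

Condition E gives $0\le\mathcal R\le Q\delta\gamma^2\to0$, so $\mathcal U(\hat\theta)\to_p\ell(\theta^*,T^*)$. With probability tending to one, $\hat\theta$ therefore has a strictly larger value than every point outside $\Omega$. ∎

## Appendix B: Proof of Corollary 1

All statements hold with probability tending to one. By Theorem 2, $\hat\theta$ is a candidate, and its support is $\mathcal A$. By Eq. (6), $\mathcal L(\hat\theta)-\sup_{\Theta\setminus\Omega}\mathcal L$ exceeds a positive constant, whereas $Qa_N/N\to0$. Both criteria therefore select a point of $\Omega$, and every such point has support containing $\mathcal A$.

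On $\Omega$, Eq. (4) with $k=0$ gives

$$\mathcal L(\theta)-\mathcal L(\hat\theta)\le\sum_{q\notin\mathcal A}(e_N|\theta_q|-\kappa\theta_q^2)\le\frac{Qe_N^2}{4\kappa}=O_p(N^{-1}).$$

Twice this gain is smaller than $(\log N)/N$, the amount BIC charges for one additional nonzero coordinate. ∎
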